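\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Variable-Length Coding with Termination: A Queue Decoder for Finite Block-Lengths and Periodic Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zero-error variable-length feedback codes with termination carry $\ell C-O(1)$ nats in expected time $\ell$ over a discrete memoryless channel with capacity $C$ and bounded information density. Chen, Williamson and Wesel stated that $\ell C-O(I)$ nats remain achievable when the underlying code has block-length $N=\ell+\Omega(\log\ell)$ and decoding takes place every $I$ symbols. This paper gives a short, self-contained proof for every $N\ge\ell$. The decoder queues the messages whose information density reaches a threshold and guesses them in turn, so a false alarm costs one decoding interval. The proof covers two meanings of ``block-length $N$'': a fixed codebook from which successive rounds may send different words, and a periodic encoder that may use feedback, as in those authors' later formal definition. If the encoder must instead resend one fixed codeword, as in their construction, the statement with $N-\ell$ of order $\log\ell$ is false. For that class we show that a large enough multiple of $\sqrt{\ell\log\ell}$ suffices, and that this order is necessary on an erasure channel.
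\end{abstract}

\section{Introduction}
Feedback leaves the capacity of a memoryless channel unchanged, but it allows a transmission to end as soon as the receiver has heard enough. The classical measure of this benefit is the error exponent \cite{Burnashev,YI}. Polyanskiy, Poor and Verd\'u \cite{PPV} measured it by the number of messages $M$ that can be sent with expected latency $\ell$. They showed that variable-length feedback codes with termination (VLFT codes) achieve $\log M\ge\ell C-O(1)$ with no errors, using infinitely long codewords and a decoding attempt after each symbol.

Chen, Williamson and Wesel \cite{CWW} asked what remains when the block-length is a finite number $N$ and the attempts are $I$ symbols apart. Their main theorem states that $\log M\ge\ell C-O(I)$ is achievable with $N=\ell+\Omega(\log\ell)$. Like \cite{PPV}, they bound the latency by adding up the error probabilities of all the attempts.

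This paper proves the theorem by counting wrong guesses instead. A decoder that never repeats a rejected guess loses at most $I$ symbols to each false candidate. With independent codewords and threshold $\log M$, the expected number of false candidates is less than one. The statement also needs care about what is sent after time $N$. It is false for the particular repetition scheme of \cite{CWW}, so our codes necessarily differ from that scheme. We give a corrected result for that scheme as well.

\section{Previous Work and Main Results}
\subsection{Previous Work}
Fix a discrete memoryless channel (DMC) $P_{Y|X}$ with capacity $C>0$, a capacity-achieving input distribution $P_X$, and its output distribution $P_Y$. Logarithms are natural unless a base is shown, and $a\wedge b=\min\{a,b\}$. The information density
\begin{equation}
i(x;y)=\log\frac{P_{Y|X}(y|x)}{P_Y(y)}
\end{equation}
has mean $C$ under $P_XP_{Y|X}$. As in \cite{CWW}, we assume throughout that $|i(X;Y)|\le B$ almost surely for some constant $B$. This is automatic for finite alphabets.

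\begin{definition}
A zero-error VLFT code \cite{PPV} with $M$ messages and latency $\ell$ consists of common randomness $U$, encoders $X_n=f_n(U,W,Y^{n-1})$, guesses $g_n(U,Y^n)$, and a stopping time $\tau$ of the filtration $\sigma\{U,W,Y^n\}$ such that
\begin{equation}
\E[\tau]\le\ell,\qquad \P[g_\tau(U,Y^\tau)\ne W]=0 .
\end{equation}
Here $W$ is uniform on the messages and independent of $U$. The code has \emph{increment} $I$ if $\tau$ always lies among the decoding times $n_1,n_1+I,n_1+2I,\dots$
\end{definition}

We fix any $n_1\in\{1,\dots,I\}$. (A larger constant $n_1$ adds at most $n_1$ to the waiting times below and affects only the constants.) In all our constructions $\tau$ is the first decoding time with a correct guess, so $\E[\tau]\le\ell$ already implies zero error. If, in addition, the encoders ignore $Y^{n-1}$, the code is a fixed-to-variable (FV) code \cite{VS}.

The closest earlier proofs are those of \cite[Thm.~11]{PPV}, for $N=\infty$ and $I=1$, and of \cite{CWW} and its longer version \cite{CWSW}. In \cite{CWW}, each attempt is bounded by the random coding union bound, and the sum of these bounds is split at a threshold crossing. The terms after the crossing are treated with the strong Markov property, a change of measure and Chernoff bounds. Finite $N$ then calls for further exponential estimates and the VLFT converse. The bound of \cite{PPV} is extended to nonuniform messages in \cite{KPV}, and periodic decoding with a deadline and nonzero error is studied in \cite{KSL}.

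Several of our ingredients are borrowed. Lemma~\ref{lem:walk} consists of two classical estimates, Wald's identity and Ville's inequality, in the form used for stop-feedback codes in \cite{PPV}. Decoding to a short list that is then resolved with the transmitter's help appears in Sahai's hybrid ARQ scheme \cite{Sahai}. Using fed-back channel noise as common randomness is an idea of Ahlswede and Dueck \cite{AD}. Lemma~\ref{lem:restart} combines the restart formula of \cite{CWW} with standard expurgation. The appendix switches to maximum likelihood at the last attempt, as in \cite{SPMG}.

\subsection{Problem Statement and Main Results}
Divide time into \emph{rounds} of $N$ symbols. A zero-error code may need more than one round. The definition of a code ``based on'' block-length $N$ in \cite[Def.~2]{CWW} does not say what the later rounds contain, so we distinguish three classes.

\begin{definition}
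\label{def:classes}
A VLFT code is
\begin{enumerate}
\item \emph{codebook-based} if it is an FV code and, given $U$, every round sends a word from one list of $M$ words of length $N$;
\item \emph{periodic} if in every round the encoder applies the same $N$ functions to $U$, $W$ and the earlier outputs of that round;
\item \emph{repeated} if it is a periodic FV code, so that every round sends the same word.
\end{enumerate}
\end{definition}

The second class is the formal definition adopted in \cite[Def.~2]{CWSW}, which places no restriction on the decoder's memory. The third class lies in both of the others and contains the codes constructed in \cite{CWW,CWSW}. Below, $c$ denotes constants that depend only on the channel, and a negative lower bound on $\log M$ is read as vacuous.

\begin{theorem}
\label{thm:main}
For every $\ell>0$, $I\ge1$ and $N\ge\ell$, there are zero-error VLFT codes with latency $\ell$, block-length $N$ and increment $I$ of each of the following kinds:
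\begin{enumerate}
\item[(a)] a codebook-based code with
\begin{equation}
\log M\ge \ell C-4CI-B-\log2 ;
\end{equation}
\item[(b)] a periodic code with
\begin{equation}
\log M\ge \ell C-34CI-c .
\end{equation}
\end{enumerate}
\end{theorem}

Under either meaning, this gives the bound $\log M_t^*(\ell,N,I)\ge\ell C-O(I)$ of \cite[Thm.~2]{CWW} on the largest achievable $M$. It covers the whole range $N>\ell+(\log(\ell+1)+\log e)/C$ stated there, uniformly in $I$. For the third class the answer is different.

\begin{theorem}
\label{thm:repeated}
Consider repeated zero-error codes with latency $\ell$, block-length $N$ and increment $I$.
\begin{enumerate}
\item[(a)] If $C(N-\ell)\ge\log N+B\sqrt{2N\log N}$, there is such a code with $\log M\ge\ell C-3CI-c$ whose decoder uses only the current round.
\item[(b)] On the binary erasure channel with erasure probability $1/2$, let $\ell\le N=\ell+o(\sqrt{\ell\log\ell})$. For all large $\ell$, every such code, with any decoder and any $I$, satisfies
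\begin{equation}
\log_2M\le \ell/2-\ell^{1/3}.
\end{equation}
\end{enumerate}
\end{theorem}

Section~\ref{sec:queue} introduces the decoder and settles the case $N=\infty$. Sections~\ref{sec:codebook} and~\ref{sec:periodic} prove the two parts of Thm.~\ref{thm:main}, and each can be read without the other. Section~\ref{sec:bec} treats the erasure channel, and Section~\ref{sec:conclusion} concludes. The appendix proves Thm.~\ref{thm:repeated}(a).

\section{Finite Block-Lengths and Queue Decoding}
Each construction chooses a target time $t$ and takes $M=\lfloor e^{Ct-B}\rfloor$. The claimed bound will be vacuous if $Ct<B$, so we may assume that $M\ge1$ and
\begin{equation}
\label{eq:M}
Ct-B-\log2\le\log M\le Ct-B .
\end{equation}
For the analysis, we let the encoder and decoder keep running after time $\tau$.

\subsection{Regularly-Spaced Guesses from a Queue}
\label{sec:queue}
Suppose that message $v$ is sent as the sequence $X_1(v),X_2(v),\dots$ Its \emph{score} at time $n$ is
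\begin{equation}
S_n(v)=\sum_{j=1}^n i(X_j(v);Y_j).
\end{equation}
A message \emph{arrives} at the first time $n\ge1$ at which its score is at least $\log M$. It then joins a first-in, first-out queue, with ties broken in a fixed order. At each decoding time, the decoder removes the head of the queue and guesses it. If the queue is empty, it makes an arbitrary guess. The scores and the queue need only be brought up to date at decoding times.

Let $T$ be the arrival time of $W$, and let $K$ be the number of other messages that arrive by time $T$. At most $K$ messages are ahead of $W$, and any $I$ consecutive times include a decoding time. Hence
\begin{equation}
\label{eq:queue}
\tau\le T+I(K+1).
\end{equation}

In the \emph{ideal experiment}, all the symbols $X_j(v)$ are drawn independently from $P_X$.

\begin{lemma}
\label{lem:walk}
In the ideal experiment, given $W$, we have $\E[T]\le t$. Moreover, for every $v\ne W$ and $\gamma>0$,
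\begin{equation}
\label{eq:ville}
\P[S_n(v)\ge\log\gamma\text{ for some }n\ge1]\le1/\gamma .
\end{equation}
In particular, $\E[K]\le1$.
\end{lemma}
\begin{IEEEproof}
The $j$th step of $S_n(W)$ has mean $C$ and is independent of the event $\{T\ge j\}$. Up to time $T$, the score exceeds $\log M$ by at most $B$. So for every $n$,
\[
C\,\E[T\wedge n]=\E[S_{T\wedge n}(W)]\le\log M+B\le Ct .
\]
For $v\ne W$, the variable $e^{S_n(v)}$ is a product of independent nonnegative factors of mean one. If $A_j$ is the event that the score of $v$ first reaches $\log\gamma$ at time $j$, then
\[
1\ge\sum_{j\le n}\E[e^{S_n(v)}1_{A_j}]
=\sum_{j\le n}\E[e^{S_j(v)}1_{A_j}]
\ge\gamma\sum_{j\le n}\P[A_j].
\]
Let $n\to\infty$ in both displays. The bound on $\E[K]$ follows by taking $\gamma=M$ and summing over $v$.
\end{IEEEproof}

By \eqref{eq:queue}, the ideal experiment has $\E[\tau]\le t+2I$. Taking $t=\ell-2I$ proves $\log M\ge\ell C-2CI-B-\log2$ for $N=\infty$. From now on $N$ is finite.

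\subsection{A Finite Codebook}
\label{sec:codebook}
When its codeword is exhausted, the transmitter moves on to the next word of the same codebook.

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}(a)]
Take $t=\ell-4I$. Draw words $\mathsf c_v\in\mc X^N$, indexed by the integers modulo $M$, with independent symbols of law $P_X$. Send message $v$ as the concatenation
\[
\mathsf c_v\,\mathsf c_{v+1}\,\mathsf c_{v+2}\cdots
\]
Use the queue decoder, and declare that all remaining messages arrive at time $MN$.

Condition on $W$. The first $MN$ transmitted symbols are independent, so $\E[T]\le t$ by Lemma~\ref{lem:walk}.

Let $v$ be at cyclic distance $d$ from $W$, where $1\le d\le M/2$. In the first $d$ rounds, $v$ and $W$ use $2d$ distinct indices, so up to time $dN$ this pair behaves as in the ideal experiment. By \eqref{eq:ville}, $v$ arrives by time $dN$ with probability at most $1/M$. If $v$ arrives later and is still counted in $K$, then $d<T/N$, which holds for at most $2T/N$ messages. Since $t\le N$,
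\[
\E[K]\le 1+2\,\E[T]/N\le3 .
\]
Now \eqref{eq:queue} gives $\E[\tau]\le t+4I=\ell$. Some realization of the codebook does at least as well as this average, and \eqref{eq:M} gives the stated size.
\end{IEEEproof}

\subsection{A Periodic Encoder}
\label{sec:periodic}
A periodic encoder does not know which round it is in. It can still avoid repeating itself, because the channel outputs of two rounds soon differ. Two rounds will almost always suffice, and the following lemma lets us start again when they do not.

\begin{lemma}
\label{lem:restart}
Suppose that a scheme with $M$ messages restarts, with the same $U$, after every block of $L\ge\ell$ symbols. Let $\theta\in\{1,2,\dots,\infty\}$ be a function of $U$, $W$ and the outputs of a block. Assume that whenever $\theta\le L$, the message is guessed within the first $\theta$ symbols of that block. If
\begin{equation}
\label{eq:restart}
\E[\theta\wedge L]+4L\,\P[\theta>L]\le\ell,
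\end{equation}
then fixing $U$ and deleting at most half of the messages gives a zero-error code with latency $\ell$.
\end{lemma}
\begin{IEEEproof}
Fix a value of $U$ for which \eqref{eq:restart} holds conditionally. Let $a_w$ and $\epsilon_w$ be the values of $\E[\theta\wedge L]$ and $\P[\theta>L]$ given also $W=w$, and let $a$ and $\epsilon$ be their averages over $w$. Then $\epsilon\le1/4$. Keep the messages with $\epsilon_w\le1/2$. They form a fraction at least $1-2\epsilon\ge1/2$ of the total. The decoder runs as before, replacing any guess of a deleted message by an arbitrary retained one.

Given a retained message $w$, the blocks are i.i.d., so its expected latency is at most $a_w/(1-\epsilon_w)\le a_w+2L\epsilon_w$. The average over retained messages is therefore at most
\[
\frac{a+2L\epsilon}{1-2\epsilon}\le\frac{\ell-2L\epsilon}{1-2\epsilon}\le\ell .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}(b)]
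Let $\rho=\E[P_{Y|X}(Y|X)]$. If $\rho=1$, each input in the support of $P_X$ determines its output, and there are at least $e^{H(Y)}=e^C$ such outputs. Sending $\lfloor\ell\rfloor-I+1$ uncoded symbols then gives $\log M\ge C(\ell-I)$. So assume $\rho<1$, and put
\[
r=2I+\frac1{1-\rho},\qquad t=\ell-17r-\frac{48B^2}{C^2}.
\]

\emph{The code.} For each message $v$ and each output string $h$ of length less than $N$, draw $F(v,h)$ independently from $P_X$. The encoder sends $F(W,h)$, where the \emph{history} $h$ consists of the earlier outputs of the current round. This encoder is periodic. The queue decoder restarts after every block of $L=2N$ symbols. It leaves out of the scores every \emph{stale} time, meaning a time whose history has already occurred in the block.

Let $G$ be the number of stale times in a block. There are none in the first round, and time $N+j$ is stale exactly when the two rounds agree in their first $j-1$ outputs. While the outputs agree, so do the inputs. This event thus has probability $\E[\prod_{k<j}P_{Y|X}(Y_k|X_k)]=\rho^{j-1}$, and so $\E[G]\le1/(1-\rho)$.

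\emph{The latency.} At a time that is not stale, the column $(F(v,h))_v$ has not been used and is independent of the past. We may therefore take the columns and outputs at these times to be the first $2N-G$ steps of an ideal experiment. Let $T$ and $K$ refer to that experiment, and put $R=G+I(K+1)$. Lemma~\ref{lem:walk} gives $\E[T]\le t$ and $\E[R]\le r$.

If $W$ arrives during the block, let $\theta$ be its arrival time plus $I(K+1)$. Otherwise let $\theta=\infty$. By the argument for \eqref{eq:queue}, $\theta$ has the property required in Lemma~\ref{lem:restart}. If $T+R\le2N$, then $W$ arrives by time $T+G$, and so $\theta\le T+R$. Consequently $\E[\theta\wedge2N]\le t+r$, and
\begin{align}
\P[\theta>2N]&\le\P[T>3N/2]+\P[R>N/2]\nonumber\\
&\le\frac{6B^2}{C^2N}+\frac{2r}{N}.
\end{align}
The second term is Markov's inequality. For the first, put $n=\lfloor3N/2\rfloor$. If $T>n$, then $S_n(W)<\log M\le C(N-1)$, which is at least $CN/2$ below the mean $nC$. The variance is at most $3NB^2/2$, so Chebyshev's inequality gives the stated term.

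The left side of \eqref{eq:restart} is thus at most $t+17r+48B^2/C^2=\ell$. By Lemma~\ref{lem:restart} and \eqref{eq:M}, we obtain a code carrying at least $Ct-B-2\log2=\ell C-34CI-c$ nats.
\end{IEEEproof}

\section{Results for an Erasure Channel}
\label{sec:bec}
The proof of \cite[Thm.~2]{CWW} follows that of \cite[Cor.~1]{CWW}, which treats $\P[S_N(W)<\log M]$ as exponentially small. When $NC-\log M=O(\log\ell)$ and $i(X;Y)$ has positive variance, this probability tends to $1/2$ by the central limit theorem. We now show that no other analysis or decoder, including one that combines rounds, can rescue repeated codes in this range.

\begin{IEEEproof}[Proof of Thm.~\ref{thm:repeated}(b)]
Suppose that $\log_2M>\ell/2-\ell^{1/3}$ for arbitrarily large $\ell$. Put $k=\lfloor\ell/2-2\ell^{1/3}\rfloor$ and $s=\lceil\sqrt\ell\,\rceil$. From the erasure pattern, define:
\begin{itemize}
\item $\nu_0$, the time of the $k$th unerased output;
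\item $J$, the number of $j\le s$ such that neither time $j$ nor time $N+j$ is erased;
\item $A$, the event that at most $k-2s$ of the times $s+1,\dots,N$ are unerased.
\end{itemize}
Let $\nu=\nu_0+J1_A$. The variable $\nu_0$ has mean and variance $2k$, and $J$ is independent of $A$. Hence
\[
\E[\nu]=2k+s\,\P[A]/4,\qquad \E[\nu^2]=O(\ell^2).
\]

By time $\nu$, the receiver has seen at most $k$ distinct positions of the codeword. This is clear outside $A$. On $A$ we have $\nu_0\ge N+s$, so the first $k$ unerased outputs cover at most $k-J$ positions, and the next $J$ outputs add at most $J$.

Given $U$ and the erasure pattern, $W$ is still uniform and $Y^\nu$ takes at most $2^k$ values. The guesses made before time $\nu$ therefore range over at most $\nu2^k$ messages. As the code makes no errors, the conditional probability of $\tau<\nu$ is at most $\nu2^k/M$. Since $2^k/M\le2^{-\ell^{1/3}}$,
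\[
\ell\ge\E[\tau]\ge\E[\nu]-\frac{2^k}{M}\E[\nu^2]=2k+\frac s4\P[A]-o(1).
\]
It follows that $\P[A]=O(\ell^{-1/6})$.

On the other hand, let $m=N-s$. By Stirling's formula, a Binomial$(m,1/2)$ variable equals an integer $m/2-x$ with probability $\Theta(m^{-1/2}e^{-2x^2/m})$, uniformly for $|x|\le\sqrt{m\log m}$. The $s$ largest counts allowed by $A$ all have $x=o(\sqrt{\ell\log\ell})$. Summing over them gives $\P[A]\ge\ell^{-o(1)}$, a contradiction.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
For a DMC with bounded information density, $\ell C-O(I)$ nats can be sent without error for every block-length $N\ge\ell$, by a codebook-based code or by a periodic code with feedback. Both proofs rest on the inequality $\tau\le T+I(K+1)$, which makes the behavior of a score after its first threshold crossing irrelevant. The first proof needs no concentration inequality, and the second needs only those of Markov and Chebyshev. For codes that resend one fixed codeword, an excess length of order $\sqrt{\ell\log\ell}$ is sufficient, and in general this order cannot be reduced.

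\section{Appendix}
We use Hoeffding's inequality \cite{Hoeffding}: a sum of $n$ independent variables with values in $[-B,B]$ falls at least $x\ge0$ below its mean with probability at most $e^{-x^2/(2nB^2)}$.

\begin{IEEEproof}[Proof of Thm.~\ref{thm:repeated}(a)]
Take $t=\ell-3I-8$ and $n=N-I$. Use the first $N$ symbols of the ideal experiment as codewords, and restart after every round. Run the queue decoder during the first $n$ symbols of a round. At the one decoding time among the last $I$ symbols, guess a message $v$ that maximizes $S_n(v)$.

Let $D=T+I(K+1)$ in the ideal experiment. If $D\le n$, put $\theta=D$. Otherwise put $\theta=N$ if $W$ is the unique maximizer, and $\theta=\infty$ if it is not. Then $\theta$ has the property required in Lemma~\ref{lem:restart}, with $L=N\ge\ell$. Since $\theta\wedge N\le D+I$, Lemma~\ref{lem:walk} gives $\E[\theta\wedge N]\le t+3I$.

By \eqref{eq:M} and the hypothesis on $N$,
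\[
nC-\log(MN)\ge C(N-\ell)-\log N\ge B\sqrt{2N\log N}.
\]
Hoeffding's inequality and \eqref{eq:ville} with $\gamma=MN$ now give
\[
\P[\theta>N]\le\P[S_n(W)<\log(MN)]+\frac{M-1}{MN}\le\frac2N .
\]
The left side of \eqref{eq:restart} is at most $t+3I+8=\ell$. Lemma~\ref{lem:restart} yields a repeated code carrying at least $Ct-B-2\log2=\ell C-3CI-c$ nats.
\end{IEEEproof}

\end{document}
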